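# Persistence and lifetime of familiarity memory at small extensive load

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that has stored a set of stimuli has a lower energy when shown one of them than when shown a new one. In the simulations of Cortes et al., this familiarity signal faded within about five updates per neuron. We ask how long it lasts in a large Hopfield network with $N$ neurons, $M=\alpha N$ random binary patterns, and Glauber dynamics without self-input.

At any fixed load and positive temperature, we prove that after a novel stimulus all overlaps remain $O(\sqrt{\log N/N})$ for $\sqrt N/\log^8N$ units of time. For $0<T<1$ and sufficiently small load, an energy gap of order $N$ between old and novel stimuli therefore survives at least this long. For $T=1-\theta\sqrt\alpha$ with fixed $\theta\ge5$, we show that the gap lasts a time $\exp[(B(\theta)+o(1))M]$, where $N\to\infty$ and then $\alpha\to0$. The rate $B$ is explicit and decreases to $3/8$ as $\theta$ grows. The gap closes through false recollection of a stored pattern.

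Abbreviations: FamE, familiarity discrimination by the energy; whp, with probability tending to one as $N\to\infty$.

## Introduction

An attractor network can support both recollection and familiarity (Hopfield, 1982). Recollection corresponds to convergence to a stored pattern. Familiarity can be read from the energy of the probe, a discriminator known as FamE (Bogacz and Brown, 2003).

Cortes et al. (2007) studied what happens to FamE once the network evolves. With $1000$ neurons and $50$ patterns, the energies after old and novel stimuli quickly became similar. They attributed this to pattern completion and concluded that familiarity is a brief transient. This raises a question: in a large network, how long does a novel stimulus take to acquire the energy of an old one?

Much is known about old stimuli. At small extensive load, stored patterns are surrounded by extensive barriers (Newman, 1988; Bovier and Gayrard, 1997). For a fixed number of patterns, sharp transition times are also available (Shkolnikov, 2009).

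Novel stimuli are harder. Replica theory predicts spin-glass states uncorrelated with every pattern (Amit et al., 1987), and simulations in the spin-glass phase show aging after a random start (Montemurro et al., 2000). However, dynamical mean field theory (Coolen, 2001; Clark, 2025) takes $N\to\infty$ at fixed time. In the related problem of tensor PCA, the long trapping times of Ben Arous et al. (2020) are proved for a start drawn from a Gibbs measure. Gheissari et al. (2026) obtain sharp exponential transition times from a uniform start, for a spherical model with a quadratic spike. We know of no earlier proof that a randomly started Hopfield network in its retrieval phase avoids all patterns for a time growing as a power of $N$.

In this paper we first prove such a bound at every load and positive temperature (Theorem 1). We deduce that FamE persists at small load (Theorem 2). We then find its lifetime, to leading exponential order, in a region near the critical temperature (Theorem 3).

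The first argument combines the rotation invariance familiar from Gaussian patterns (Bovier et al., 1999) with Lindeberg replacement (Chatterjee, 2006). Comparisons with Gaussian disorder have been used for spin-glass dynamics over bounded times (Dembo et al., 2021) and for the equilibrium Hopfield model (Ali et al., 2026). We reach longer times by replacing only a few patterns and controlling relative errors. For Theorem 3 we borrow from Liu et al. (2024) the idea of selecting a time of low entropy production and passing to a Hubbard–Stratonovich field.

## The network and its familiarity signal

We consider $N$ neurons $s_i=\pm1$ and $M=\alpha N$ patterns with independent uniform entries $\xi_i^\rho=\pm1$. Rounding of $M$ is immaterial. Write $\xi_i=(\xi_i^1,\dots,\xi_i^M)$. The weights, overlaps and energy are
$$
w_{ij}=\frac{\xi_i\cdot\xi_j}{N},\qquad m=\frac1N\sum_i\xi_is_i,\qquad E=-\sum_{ij}w_{ij}s_is_j=-N|m|^2 .
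$$
Each neuron is updated at the rings of an independent Poisson clock of rate one. It then takes the value $\pm1$ with probability $(1\pm\tanh\beta h_i)/2$, where $\beta=1/T$ and $h_i=\sum_{j\ne i}w_{ij}s_j$. This is the standard reversible dynamics. Cortes et al. instead update in sweeps and include $j=i$ in $h_i$.

An *old* stimulus is $s(0)=\xi^1$. A *novel* stimulus is uniform and independent of the patterns.

The load is fixed while $N\to\infty$. We write $o(1)$ for an error that is whp at most some $\delta(\alpha)$, where $\delta(\alpha)\to0$ as $\alpha\to0$ with the other parameters fixed. Vector errors are in Euclidean norm, and powers of vectors are taken componentwise.

Let $A=N^{-1}\sum_i\xi_i\xi_i^{\mathsf T}$ and $G=(A-I)/\sqrt\alpha$. Every state satisfies $|m|^2\le\|A\|$, and $\|A\|\to(1+\sqrt\alpha)^2$ in probability. The following estimates are proved in the appendix.

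**Lemma 1.** *Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$, let $\phi(z)=z-\tanh z$, and let $\xi$ be uniform on $\{\pm1\}^M$.*

*(a) We have $\|G\|\le2+o(1)$. For each continuous $\varphi$, uniformly in $\rho,\rho'$,*
$$\varphi(G)_{\rho\rho'}=\delta_{\rho\rho'}\int\varphi\,d\mathrm{sc}+o(1).$$

*(b) Uniformly for $z$ in a ball of any fixed radius,*
$$
\frac1N\sum_i\xi_i\phi(\xi_i\cdot z)=\mathbb E\,\xi\phi(\xi\cdot z)+o(1)\,(|z|^3+\alpha^{3/4}),
$$
$$
\mathbb E\,\xi\phi(\xi\cdot z)=|z|^2z-\tfrac23z^3+O(|z|^5).
$$

Neuron $i$ flips at rate $(1-s_i\tanh\beta h_i)/2$, and $h_i=\xi_i\cdot m-\alpha s_i$. At small load the generator $\mathcal L$ therefore satisfies
$$
\mathcal Lm=-m+\frac1N\sum_i\xi_i\tanh(\beta\xi_i\cdot m)+O(\alpha),\tag{1}
$$
$$
\mathcal L|m|^2=2m\cdot\mathcal Lm+2\alpha\,[1+O(|m|+\alpha)].\tag{2}
$$
The martingale parts of $m^1$ and $|m|^2$ have variance $O(1/N)$ per unit time, because $\sum_ih_i^2=O(N)$. By Doob's inequality they tend to zero in probability, uniformly up to time
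$$t_N=\sqrt N/\log^8N .$$
Up to $t_N$, strict inequalities for their drifts can thus be used as ordinary differential inequalities, with vanishing errors.

We will also use the fact that
$$
\frac1{N|m|^2}\sum_i(\xi_i\cdot m)\tanh(\beta\xi_i\cdot m)\quad\text{is nonincreasing along rays from }0.\tag{3}
$$

## Dynamics after a novel stimulus

**Theorem 1.** *Fix $\alpha>0$ and $T>0$. There is a constant $C$ such that after a novel stimulus, whp,*
$$
\max_{t\le t_N}\ \max_{\rho\le M}|m^\rho(t)|\le C\sqrt{\log N/N}.
$$

*Proof.* We condition on $s(0)$ and on the clocks. Whp each neuron is updated at most $n=2t_N$ times before $t_N$. Put
$$
C_0=(2+\sqrt\alpha)^2,\quad k=\lceil\log^3N\rceil,\quad a^2=\frac{3C_0k}M,\quad b^2=\frac{200\,C_0\log N}M .
$$
Let $y_j\in\mathbb R^k$ consist of the first $k$ overlaps after $j$ updates. We claim that, for every number $l$ of updates up to time $t_N$,
$$
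P(\mathcal A_l)=O(N^{-4}),\qquad \mathcal A_l=\Big\{|y_l^1|\ge b,\ \max_{j\le l}|y_j|\le a\Big\}.\tag{4}
$$

*The claim suffices.* Initially all overlaps are smaller than $b$ in absolute value whp, by Hoeffding's inequality. For $l\ge1$, let $\mathcal B_l$ be the event that $\|A\|\le C_0$, that no overlap reaches $b$ in absolute value before update $l$, and that $|y_l^1|\ge b$.

Given $\mathcal B_l$, the labels $2,\dots,M$ are exchangeable. At each step $j\le l$, the squared overlaps are at most $4b^2$ and sum to at most $C_0$. Chernoff's bound for sampling without replacement (Hoeffding, 1963) shows that labels $2,\dots,k$ contribute more than $2C_0k/M$ with probability at most $e^{-c\log^2N}$. A union bound over $j$ gives $P(\mathcal B_l)\le2P(\mathcal A_l)$. Summing (4) over at most $Nn$ values of $l$ and over the $M$ patterns proves the theorem.

*A smooth version of the event.* Let $p=\lceil4\log N\rceil$. Fix a smooth $\varphi$ with values in $[0,1]$, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Define
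$$
\Sigma=\sum_{j\le l}\Big(\frac{|y_j|}{2a}\Big)^{2p},\qquad \chi=\varphi(\Sigma)\,\big[1-\varphi\big((y_l^1/b)^2\big)\big].
$$
Then $\chi=1$ on $\mathcal A_l$. If $\chi>0$, then $|y_l^1|\ge b/\sqrt2$ and $|y_j|\le2a$ for all $j\le l$.

Let $\zeta_i\in\mathbb R^k$ consist of the first $k$ entries of $\xi_i$, and fix the other patterns. The dynamics makes sense for arbitrary $\zeta_i$ with $|\zeta_i|\le\sqrt k$. Averaging over the update outcomes only, set
$$H(\zeta_1,\dots,\zeta_N)=\mathbb E\chi^p+e^{-p}.$$

Suppose first that the $\zeta_i$ are independent and uniform on the sphere of radius $\sqrt k$. A common rotation of them preserves the weights and rotates $y_l$. Thus $y_l$ has a rotation invariant law. The spherical cap bound shows that the average of $H$ is at most
$$2e^{-kb^2/(16a^2)}+e^{-p}\le3N^{-4}.\tag{5}$$

*Replacing one neuron's entries.* Fix $i$ and all $\zeta_{i'}$ with $i'\neq i$. Put $\zeta_i=r\zeta$, where $|\zeta|=\sqrt k$ and $0\le r\le1$. We show that
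$$
|\partial_r^qH|\le C\eta^qH\quad(1\le q\le4),\qquad \eta^2=pnk^2/N.\tag{6}
$$

Fix the sequence of update outcomes $\sigma_1,\dots,\sigma_l$. Each $y_j$ is then affine in $r$, with slope of norm $\sqrt k/N$. Where $\Sigma\le1$, Hölder's inequality gives $\sum_j(|y_j|/2a)^{2p-4}\le(l+1)^{2/p}\le C$. Hence
$$
|\partial_r^q\chi^p|\le\Big(\frac{Cp^2\sqrt k}{Nb}\Big)^q\chi^{p-4}\le\eta^q\chi^{p-4}.
$$

The field $h_{(j)}$ used at update $j$ is also affine in $r$, say with slope $d_j$. If a neuron other than $i$ is updated, then $|d_j|\le k/N$. If $i$ is updated and $|y_{j-1}|\le2a$, then $|d_j|\le3a\sqrt k$. The squares of these bounds sum to $O(nk^2/N)$.

The probability $\Lambda$ of the outcome sequence satisfies
$$
\partial_r\log\Lambda=\beta\sum_jd_j(\sigma_j-\tanh\beta h_{(j)}),\qquad |\partial_r^q\log\Lambda|\le C\sum_j|d_j|^q\quad(2\le q\le4).
$$
The first sum is a martingale. Let $\mathcal M$ be its final value when it is stopped as soon as $|y_j|>2a$. Azuma's inequality gives $\|\mathcal M\|_p\le C\eta$. Where $\chi>0$ no stopping occurs, so there $|\partial_r^q\Lambda|\le C(|\mathcal M|+\eta)^q\Lambda$.

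By the product rule and Hölder's inequality,
$$
|\partial_r^qH|\le C\,\mathbb E\big[\chi^{p-4}(|\mathcal M|+\eta)^q\big]\le C\eta^qH^{1-4/p}.
$$
Since $H\ge e^{-p}$, we have $H^{-4/p}\le e^4$, and (6) follows.

By (6) with $q=1$, $H$ stays within a factor $2$ of its value $H_0$ at $\zeta_i=0$. It therefore differs from its cubic Taylor polynomial in $\zeta_i$ by $O(\eta^4)H_0$. The binary and spherical laws have the same moments up to order three. Replacing one by the other thus multiplies the average of $H$ by $1+O(\eta^4)$.

Finally, $N\eta^4=O(\log^{-2}N)$. All $N$ replacements together change (5) by a bounded factor, which proves (4). ∎

## Persistence of familiarity discrimination

For $0<T<1$, let $m_T$ and $r_T$ be the unique positive solutions of
$$
m_T=\tanh\beta m_T,\qquad r_T=\mathbb E[Z\tanh(\beta r_TZ)],
$$
where $Z$ is standard Gaussian. The function $z\mapsto\sqrt z\tanh(\beta\sqrt z)$ is strictly concave. Jensen's inequality gives $r_T<\tanh\beta r_T$, so $r_T<m_T$.

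As $T\to0$, we have $m_T^2\to1$ and $r_T^2\to2/\pi$. These are the small-load retrieval and spin-glass levels of Amit et al. (1987).

**Theorem 2.** *Fix $0<T<1$ and $\varepsilon>0$. For every sufficiently small $\alpha>0$ there is a $t_0$, independent of $N$, such that whp, for all $t\in[t_0,t_N]$,*
$$
|E_{\rm old}(t)/N+m_T^2|\le\varepsilon,\qquad |E_{\rm new}(t)/N+r_T^2|\le\varepsilon .
$$

*Proof.* By Lemma 1, the average in (1) equals $\mathbb E\,\xi\tanh(\beta\xi\cdot m)+o(1)$.

Consider a novel stimulus. On a small sphere $|m|=r_0$, the ratio in (3) is at least $\beta-\beta^3r_0^2-o(1)>1$. By (2) and (3), $\mathcal L|m|^2\ge\alpha$ throughout $|m|\le r_0$, provided $r_0$ is small enough.

For $|m|=r\ge r_0$, Theorem 1 lets us apply the central limit theorem to $\xi\cdot m$, uniformly for $t\le t_N$. Hence
$$\mathcal L|m|^2=2r\big(\mathbb E[Z\tanh\beta rZ]-r\big)+o(1).$$
The main term is positive below $r_T$ and negative above it. So $|m|^2$ enters the required neighborhood of $r_T^2$ in bounded time and remains there.

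For an old stimulus write $m=m^1e_1+m_\perp$. Initially $m=Ae_1$, so $m^1=1$ and $|m_\perp|=o(1)$. Expanding in $\xi\cdot m_\perp$ gives
$$
\begin{aligned}
\mathcal Lm^1&=-m^1+\tanh\beta m^1+O(|m_\perp|^2)+o(1),\\
\mathcal L|m_\perp|^2&=2(\beta\,\mathrm{sech}^2\beta m^1-1)|m_\perp|^2+O(|m_\perp|^3)+o(1).
\end{aligned}\tag{7}
$$
For some $c>0$ we have $\beta\,\mathrm{sech}^2\beta m^1\le1-c$ whenever $m^1\ge m_T-c$. In that region the second equation keeps $|m_\perp|=o(1)$. The first then keeps $m^1$ in the region and drives it to $m_T+o(1)$. ∎

## Lifetime of the familiarity signal

We now take $T=1-\theta\sqrt\alpha$ with $\theta\ge5$ fixed. The equation
$$(1+\theta u)(1-u^2)=\tfrac32\tag{8}$$
has exactly two roots in $(0,1)$, which satisfy $u_r<\frac17$ and $u_b>\frac12$. Indeed, its left side is concave, is below $\frac32$ at $0$ and $1$, and is above $\frac32$ at $\frac17$ and $\frac12$. The subscripts stand for retrieval and barrier. Define
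$$
Q_{\rm new}=\theta+2,\qquad Q_{\rm old}=\theta+u_r+\frac1{u_r}>Q_{\rm new},
$$
$$
B=\theta(1-u_b)-\frac12\log u_b-\frac14-\frac1{8u_b^2}.
$$

**Theorem 3.** *Fix $\theta\ge5$ and $\varepsilon>0$. For every sufficiently small $\alpha>0$, the following hold whp at temperature $T=1-\theta\sqrt\alpha$, along any deterministic sequence of times $t=t(N)\to\infty$. Here $Q(t)=-E(t)/(N\sqrt\alpha)$.*

1. *After an old stimulus, $|Q(t)-Q_{\rm old}|\le\varepsilon$.*
2. *After a novel stimulus, if $t\le e^{(B-\varepsilon)M}$, then $|Q(t)-Q_{\rm new}|\le\varepsilon$ and $\max_\rho(m^\rho)^2\le\varepsilon|m|^2$.*
3. *After any stimulus, if $t\ge e^{(B+\varepsilon)M}$, then $|Q(t)-Q_{\rm old}|\le\varepsilon$ and $\max_\rho(m^\rho)^2\ge\frac34|m|^2$.*

We first identify two valleys of the free energy and show which one each stimulus enters. A barrier by itself does not trap a random start, whose free energy is far above the barrier. We therefore prove that the network comes close to equilibrium inside its valley. Finally, we bound the crossing time from above.

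From here on we condition on typical patterns. Constants in $O(\cdot)$ depend only on $\theta$.

### Free energy landscape

Put $\hat v=\alpha^{-1/4}m$, so that $Q(t)=|\hat v|^2$. Given the state $s$, introduce the Hubbard–Stratonovich field
$$
v=\beta\hat v+\alpha^{-1/4}\sqrt{\beta/N}\,Z,\tag{9}
$$
where $Z$ is an independent standard Gaussian vector. Then $|v-\hat v|=o(1)$, and the largest component of the added noise tends to zero as $N\to\infty$.

Let $\Pi$ be the joint measure of $(s,v)$ obtained from the Gibbs weights $e^{\beta N|m|^2/2}$. We use the same letter for its marginals. Under $\Pi$ the spins are independent given $v$, with fields $\alpha^{1/4}\xi_i\cdot v$. We scale $\Pi$ so that
$$
\Pi(dv)=\Big(\frac M{2\pi}\Big)^{M/2}e^{-MV(v)}dv,\qquad V(v)=c_\theta+\frac{T|v|^2}{2\sqrt\alpha}-\frac1M\sum_i\log\cosh(\alpha^{1/4}\xi_i\cdot v),
$$
with $c_\theta=[(\theta+2)^2-1]/4$. It is not a probability measure.

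Let $X(v)=(\sum_\rho v_\rho^4)^{1/2}$. By Lemma 1(b), on any fixed ball $\nabla V=\nabla U+o(1)$, and hence $V=U+o(1)$, where
$$
U(v)=c_\theta-\tfrac12v\cdot(\theta+G)v+\tfrac14|v|^4-\tfrac16X(v)^2 .
$$
Without its last term, this is a soft version of the spherical spin glass of Kosterlitz et al. (1976). The last term reflects the binary nature of the patterns.

For $0<u\le1$ set
$$
\lambda_u=u+\frac1u,\qquad Q_u=\theta+\lambda_u,\qquad D(u)=c_\theta-\frac{Q_u^2}4+\frac{u^2}4-\frac12\log u .
$$
For $u<1$, the standard semicircle integrals are
$$
\int\frac{\mathrm{sc}(d\tau)}{\lambda_u-\tau}=u,\quad \int\frac{\mathrm{sc}(d\tau)}{(\lambda_u-\tau)^2}=\frac{u^2}{1-u^2},\quad \int\log(\lambda_u-\tau)\,\mathrm{sc}(d\tau)=\frac{u^2}2-\log u.\tag{10}
$$
Let $\gamma_u$ be the centered Gaussian law with covariance $[M(\lambda_u-G)]^{-1}$. Completing the square in $|v|^2$ gives
$$
\frac1M\log\frac{d\gamma_u}{d\Pi}(v)=D(u)+\tfrac14(|v|^2-Q_u)^2-\tfrac16X(v)^2+o(1),\tag{11}
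$$
uniformly for bounded $v$ and for $u$ in compact subsets of $(0,1)$.

Define
$$
\psi(x)=\max_{0<u\le1}\Big[D(u)+\frac x{2u}\Big]-\frac{x^2}6,\qquad x\ge0 .
$$
The derivative of the bracket in $u$ is $[(\theta+1/u)(1-u^2)-x]/(2u^2)$. The maximizer $u=u(x)$ is thus the unique solution of $x=(\theta+1/u)(1-u^2)$, and
$$
\psi(x)=\frac{1-u^2}{4u^2}+\theta(1-u)-\frac12\log u-\frac{x^2}6,\qquad \psi'(x)=\frac1{2u}-\frac x3 .
$$

The condition $\psi'=0$ is equation (8). Consequently $\psi$ rises from $\psi(0)=0$ to the value $B$ at $x_b=3/(2u_b)<3$. It then falls to a value $\psi_r$ at $x_r=3/(2u_r)>10$, and afterwards rises to infinity. Evaluation at $u=\frac12$ shows that
$$\psi_r\le\tfrac34+\tfrac\theta2+\tfrac12\log2-\tfrac3{32}(\theta+2)^2<0 .$$

The free energy as a function of $X$ and $|v|^2$ is
$$J(x,Q)=\psi(x)+\tfrac14(Q-Q_{u(x)})^2 .$$
On $x\le x_b$ its unique minimum is $0$, at $(0,Q_{\rm new})$. On $x\ge x_b$ its unique minimum is $\psi_r$, at $(x_r,Q_{\rm old})$. It tends to infinity at infinity. We abbreviate $J(v)=J(X(v),|v|^2)$.

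**Lemma 2.** *For every fixed compact $\mathcal K\subset[0,\infty)^2$,*
$$\Pi\{(X(v),|v|^2)\in\mathcal K\}\le\exp\big[-M(\min_{\mathcal K}J-o(1))\big].$$
*The same bound holds with $\hat v$ in place of $v$.*

*Proof.* Cover $\mathcal K$ by finitely many squares of small side $\kappa$. For the square around $(x,Q)\in\mathcal K$, take $u=\min(u(x),1-\kappa)$.

The set $S=\{\rho:|v_\rho|>\kappa\}$ has size $O(\kappa^{-2})$, so there are polynomially many choices for it. Since $X^2\le|v_S|^4+\kappa^2|v|^2$, we have $|v_S|^2\ge x-O(\kappa)$. For each fixed $S$, the $\gamma_u$-covariance of $v_S$ is $(uI+o(1))/M$ by Lemma 1(a). The square therefore has $\gamma_u$-probability at most $\exp[-M(x/2u-O(\kappa))]$. Now apply (11) and let $\kappa$ be arbitrarily small.

The statement for $\hat v$ follows because, given any $s$, $|v-\hat v|=o(1)$ with probability at least $\frac12$. ∎

We call
$$
\mathcal C=\{v:\ v_\rho^2\ge6\text{ and }v_\rho^2\ge\tfrac34|v|^2\text{ for some }\rho\}
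$$
the retrieval region. We have $\max_\rho v_\rho^2\ge X^2/|v|^2$, and
$$Q_{\rm old}/x_r=(1-u_r^2)^{-1}+\tfrac23u_r^2<1.04.$$
Hence there is $c_*>0$ such that
$$J(v)\ge\psi_r+c_*\quad\text{for }v\notin\mathcal C.\tag{12}$$

### Entering a valley

By Theorem 1, after a novel stimulus $\max_\rho|v_\rho|\to0$ in probability at any time $t\le t_N$. The next lemma provides the other estimates we need on the early dynamics.

**Lemma 3.** *There is an $R=R(\theta)$ such that, for small $\alpha$ and times $t\to\infty$:*

*(a) from any initial state, whp $|v|\le R-1$;*

*(b) after an old stimulus, if $t\le t_N$, whp $v\in\mathcal C$.*

*Proof.* Equation (1) and Lemma 1 give
$$
\alpha^{-1/2}\mathcal L\hat v=-\nabla U(\hat v)+[O(|m|^2)+o(1)](1+|\hat v|^3).\tag{13}
$$
We have $v\cdot\nabla U\ge\frac13|v|^4-(\theta+3)|v|^2$. Apply this on the sphere $|\hat v|^2=6(\theta+3)$ and use (2) and (3). It follows that $\alpha^{-1/2}\mathcal L|\hat v|^2\le-|\hat v|^2$ on and outside that sphere. This proves (a) at a sufficiently large bounded time, uniformly in the initial state. The Markov property extends it to later times.

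For (b), fix a small $r>0$. Equations (7) still hold, now with $\beta=1+o(1)$. By Gronwall's inequality, over bounded times $|m_\perp|=o(1)$ and $m^1$ follows $\dot m^1=\tanh m^1-m^1$ up to $o(1)$. So the network reaches $m=re_1+o(1)$ in bounded time. By the drift bound just proved, $|m|\le2r$ from then until $t_N$.

Put $x=\hat v_1^2$ and $y=|\hat v_\perp|^2/x$. At this point $x>10$ and $y<\frac19$. Measure time in units of $\alpha^{-1/2}$ and denote drifts by dots. We use (2) and (13), together with $G_{11}=0$, $|Ge_1|=1+o(1)$, $\|G\|\le2+o(1)$ and $\sum_{\rho>1}\hat v_\rho^4\le|\hat v_\perp|^4$. For $x\ge1$ and $y\le1$ they give
$$
\frac{\dot x}{2x}\ge\theta-x\big(\tfrac13+y\big)-\sqrt y-\delta x,
$$
$$
\frac{\dot y}2\le2y+\sqrt y\,(1-y)+\frac1x-\tfrac23xy(1-y)+\delta x,
$$
where $\delta=O(r)+o(1)$.

At $x=10$ with $y\le\frac19$, the first bound is at least $\frac29-10\delta$. At $y=\frac19$ with $x\ge10$, the second is at most $-x/300+\delta x$. For small $r$ and $\alpha$, the region $x\ge10$, $y\le\frac19$ is therefore invariant until $t_N$, up to vanishing errors. It lies inside $\mathcal C$ with a fixed margin. ∎

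We enlarge $R$ so that $J(v)\ge B+1$ whenever $|v|\ge R-1$. The ridge $X=x_b$ divides the ball $|v|<R$ into two valleys, and $J\ge B$ on their boundaries.

### Local equilibrium

Let $f(s)$ and $F(v)$ be the densities, relative to $\Pi$, of the laws of $s$ and $v$ at time $t$. The entropy production is
$$\mathcal D(t)=\sum_i\int\mathrm{Cov}_\Pi(f,\log f\mid s_{-i})\,d\Pi .$$
It is the rate of decrease of the entropy relative to the normalized Gibbs measure. That entropy starts at $O(N)$, so
$$\int_0^\infty\mathcal D(t)\,dt=O(N).\tag{14}$$

Under the law at time $t$ we also have
$$
\mathbb E\log\frac{f(s)}{F(v)}\le\mathcal D,\qquad \mathcal I:=\mathbb E|\nabla\log F|^2=O(N\mathcal D).\tag{15}
$$
For the first bound, note that $\Pi(\cdot\mid v)$ is a product measure. Tensorization of entropy bounds the left side by $\sum_i\int\mathrm{Ent}_\Pi(f\mid s_{-i},v)\,d\Pi$. By Jensen's inequality, removing $v$ from the conditioning increases each term, and $\mathrm{Ent}(f)\le\mathrm{Cov}(f,\log f)$.

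For the second bound, $\nabla\log F=\alpha^{1/4}\sum_i\xi_i\Delta_i$, where $\Delta_i=\mathbb E[s_i\mid v]-\mathbb E_\Pi[s_i\mid v]$. Its squared norm is at most $N\|A\|\sum_i\Delta_i^2$. Pinsker's inequality and the product structure give $\mathbb E\sum_i\Delta_i^2\le2\,\mathbb E\log(f/F)$.

**Lemma 4.** *Consider times $t\to\infty$ at which $\mathcal D(t)/N\to0$. Suppose that either*

*(i) $\max_\rho|v_\rho|\to0$ in probability, in which case put $\psi_*=0$; or*

*(ii) $v\in\mathcal C$ whp, in which case put $\psi_*=\psi_r$.*

*Then whp $\log f(s)\le(\psi_*+o(1))M$.*

*Proof.* Since $\mathbb E[F/f]\le1$, the negative part of $\log(f/F)$ has mean at most one. By (15), $M^{-1}\log(f/F)\to0$ in probability. It suffices to bound $F$.

*Freezing the nonlinear terms.* Draw $v^*$ from $F\Pi$ and reveal
$$Y=\mathcal Y(v^*)+M^{-3/4}Z',\qquad \mathcal Y(v)=\big(|v|^2,\ v^3,\ M^{-1}\log F(v)\big),$$
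where $Z'$ is standard Gaussian in $\mathbb R^{M+2}$. Let $\mu$ denote the conditional law of $v^*$ given $Y$, and also its Lebesgue density. At $v^*$,
$$\nabla\log\mu+M\nabla V=\nabla\log F+M^{3/4}(\nabla\mathcal Y)^{\mathsf T}Z' .$$
The squared Frobenius norm of $\nabla\mathcal Y$ is $4|v|^2+9X^2+M^{-2}|\nabla\log F|^2$, which has bounded mean as $N\to\infty$. By (15), the mean square of the last display, divided by $M^2$, tends to zero.

The noise in $Y$ has norm of order $M^{-1/4}$. Hence $\mathbb E_\mu|\mathcal Y(v)-\mathcal Y(v^*)|^4\to0$ in probability, and in particular $\mathbb E_\mu\|v-v^*\|_\infty\to0$. Whp $|v^*|\le R$. As $\nabla V$ grows at most linearly, the region $|v|>R+1$ contributes negligibly to the expectations below.

Put $\lambda=|v^*|^2-\theta$ and $g=\frac23(v^*)^3$, so that $\|g\|_1=O(1)$. We conclude that, whp over $(v^*,Y)$,
$$
\mathbb E_\mu\big|M^{-1}\nabla\log\mu+(\lambda-G)v-g\big|^2=o(1).\tag{16}
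$$

*Comparison with a Gaussian.* Take an eigendirection of $G$ with eigenvalue $\tau>\lambda$. By $(a+b)^2\ge4ab$ and integration by parts, it contributes at least $4(\tau-\lambda)/M$ to (16). Summing over such directions and using Lemma 1(a) gives $\lambda\ge2-o(1)$.

Fix a small $\kappa>0$ and choose $u$ with $\lambda_u=\lambda+2\kappa$. For small $\alpha$ we have $\lambda_u-G\ge\kappa I$. Let $\gamma$ be $\gamma_u$ translated to have mean $\bar v=(\lambda_u-G)^{-1}g$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) and (16) give
$$
\mathrm{KL}(\mu\|\gamma)\le\frac1{2\kappa M}\,\mathbb E_\mu\Big|\nabla\log\frac{d\mu}{d\gamma}\Big|^2=O(\kappa M).
$$
By the entropy inequality, a function that is sub-Gaussian under $\gamma$ with variance parameter $O(1/M)$ has means under $\mu$ and $\gamma$ that differ by $O(\sqrt\kappa)$. Each coordinate has $\gamma$-variance $(u+o(1))/M$. Thus, uniformly in $\rho$,
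$$
v_\rho^*=\bar v_\rho+O(\sqrt\kappa)=\tfrac23u\,(v_\rho^*)^3+O(\sqrt\kappa).\tag{17}
$$

*The density bound.* Since $\mathrm{KL}(\mu\|F\Pi)\ge0$, we have $\mathbb E_\mu\log F\le\mathbb E_\mu\log(d\mu/d\Pi)$. We factor $d\mu/d\Pi$ through $\gamma$ and $\gamma_u$. By (17), the middle factor contributes
$$M^{-1}\mathbb E_\mu\log\frac{d\gamma}{d\gamma_u}=g\cdot\mathbb E_\mu v-\tfrac12g\cdot\bar v=\tfrac13X(v^*)^2+O(\sqrt\kappa).$$
Together with (11), this yields
$$
M^{-1}\log F(v^*)\le D(u)+\tfrac16X(v^*)^2+O(\sqrt\kappa).\tag{18}
$$

In case (i), $X(v^*)\to0$ and $D(u)\le\psi(0)=0$, so the right side is at most $O(\sqrt\kappa)$.

In case (ii), let $x\ge6$ be the square of the dominant coordinate. By (17), $x=3/(2u)+O(\sqrt\kappa)$, so $u<\frac13$. Every other coordinate has square at most $x/3$, and (17) forces it to be $O(\sqrt\kappa)$. Hence $X(v^*)=x+O(\kappa)$, and $g$ is within $O(\kappa)$ of a multiple of a coordinate vector.

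The covariance of $\gamma$ is now at most $I/M$, so the comparison of means also applies to the Lipschitz function $|v|$. Using (10),
$$
\theta+u+\frac1u=|\bar v|^2+u+O(\sqrt\kappa)=\frac x{1-u^2}+u+O(\sqrt\kappa).
$$
So $u$ solves (8) up to $O(\sqrt\kappa)$, and $u=u_r+O(\sqrt\kappa)$. The right side of (18) is then $D(u_r)+x_r^2/6+O(\sqrt\kappa)=\psi_r+O(\sqrt\kappa)$.

In both cases $\kappa$ is arbitrary, which completes the proof. ∎

**Lemma 5.** *Fix $\varepsilon,\varepsilon'>0$ and let $\alpha$ be small. Under the assumptions of Lemma 4, take any $t'\in[t,\,t+e^{(B-\psi_*-\varepsilon)M}]$. Whp $\hat v(t')$ is in the same valley as $\hat v(t)$, and $J(\hat v(t'))\le\psi_*+\varepsilon'$.*

*Proof.* Discard the exceptional states of Lemma 4. The remaining part of the law is bounded by $e^{(\psi_*+o(1))M}\Pi$. This bound persists after every update, since updates preserve $\Pi$.

The jumps of $\hat v$ vanish as $N\to\infty$, so an exit requires a visit close to the boundary of the valley. By Lemma 2 and a union bound over updates, this has probability at most
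$$(1+N(t'-t))\,e^{-(B-\psi_*-o(1))M}\to0 .$$
Also by Lemma 2, the probability of being in the valley at time $t'$ with $J\ge\psi_*+\varepsilon'$ is at most $e^{-(\varepsilon'-o(1))M}$. ∎

### Crossing the barrier

**Lemma 6.** *Fix $\varepsilon>0$ and let $\alpha$ be small. For any initial state, if $t\to\infty$ and $\mathcal D(t)\le e^{-(B+\varepsilon)M}$, then whp $v\in\mathcal C$.*

*Proof.* Apart from a set of vanishing probability, we will cover $\{|v|\le R\}\setminus\mathcal C$ by polynomially many cells. For each cell we construct a path of invertible affine maps $\mathcal T_r$, $0\le r\le1$, starting at the identity. Points of the cell move at a speed bounded independently of $N$, and stay in a ball whose radius depends only on $\theta$. On the cell, the cost
$$\Delta_r(v)=V(\mathcal T_rv)-V(v)-M^{-1}\log\det\mathcal T_r$$
will satisfy
$$\Delta_r\le B+\varepsilon/2\quad\text{for all }r,\qquad \Delta_1\le-c_*/2.\tag{19}$$

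This suffices. Along each path,
$$F(v)\le2F(\mathcal T_1v)+C\int_0^1|\nabla\sqrt F|^2(\mathcal T_rv)\,dr.$$
Integrate against $\Pi$ over the cell and change variables. The probability of the cell is at most
$$2e^{-c_*M/2}+Ce^{(B+\varepsilon/2)M}\mathcal I,$$
which is exponentially small by (15).

*Spectral blocks.* We choose a small $\kappa$, then a large integer $K$, and finally a small $\alpha$. Divide the ordered eigenvectors of $G$ into $K$ consecutive groups of equal size, up to rounding. Let $P_j$ be the corresponding projections, and let $\tau_j$ be the $(j-1)/K$ quantile of $\mathrm{sc}$. We write $\langle\cdot\rangle$ for the average over $j$.

We may assume that $\|G-\sum_j\tau_jP_j\|\le\kappa$. We may also assume that averages over $\tau_j$ reproduce (10) within $\kappa$ for all $u\le u(\kappa)$.

Bound $P_j$ above and below by continuous functions of $G$. Lemma 1(a) and polarization then give $(P_j)_{\rho\rho'}=\delta_{\rho\rho'}/K+o(1)$. For any set $S$ of bounded size, we can therefore choose orthonormal vectors
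$$e_{j\rho}=\sqrt K\,P_je_\rho+o(1)\in\operatorname{range}P_j,\qquad j\le K,\ \rho\in S.$$

We first construct the path for a single point $v$. Put
$$S=\{1\}\cup\{\rho:|v_\rho|>\kappa\},\qquad x=\max(X(v),\kappa),\qquad u=u(x).$$

*Concentrating on one pattern.* Rotate $v_S$ along the shortest great circle to the axis of its largest coordinate in absolute value, say $\rho$. This transfers squared mass from smaller coordinates to the largest one, so the sum of fourth powers does not decrease.

Implement this rotation on the index in $S$ of the vectors $e_{j\cdot}$, simultaneously for all $j$, and fix their orthogonal complement. The resulting maps are orthogonal, commute with every $P_j$, and act on $v_S$ as intended up to $o(1)$. They cost at most $O(\kappa)$. The endpoint $v'$ satisfies $(v'_\rho)^2\ge x-O(\kappa)$.

*The cost in block coordinates.* Write
$$v'=K^{-1/2}\sum_j\big(\pm b_je_{j\rho}+\sqrt{\sigma_j}\,\omega_j\big).$$
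Here $\omega_j$ is a unit vector in $\operatorname{range}P_j$ orthogonal to $e_{j\rho}$, and the common sign is chosen so that $\langle b\rangle\ge0$. Then $|v'_\rho|=\langle b\rangle+o(1)$.

From now on we change $b_j$ by translation, and $\sigma_j$ by dilating the rest of block $j$. Define
$$
\mathcal F(b,\sigma)=c_\theta-\tfrac12\langle(\theta+\tau)(b^2+\sigma)\rangle+\tfrac14\langle b^2+\sigma\rangle^2-\tfrac12\langle1+\log\sigma\rangle,
$$
and let $\mathcal F_0$ be its value at $v'$. The logarithmic term accounts for the determinant. Since $X^2$ is at least the fourth power of coordinate $\rho$, the cost of reaching $(b,\sigma)$ is at most
$$
\big[\mathcal F(b,\sigma)-\tfrac16\langle b\rangle^4\big]-\big[\mathcal F_0-\tfrac16x^2\big]+O(\kappa).\tag{20}
$$

Complete the square in $\mathcal F_0$ as in (11), and use
$$\langle(\lambda_u-\tau)b^2\rangle\ge\frac{\langle b\rangle^2}{\langle(\lambda_u-\tau)^{-1}\rangle},\qquad(\lambda_u-\tau)\sigma-1-\log\sigma\ge\log(\lambda_u-\tau).$$
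This gives $\mathcal F_0-\frac16x^2\ge J(v)-O(\kappa)$.

On the other hand, consider the profile
$$\sigma_j^x=\frac1{\lambda_{u(x)}-\tau_j},\qquad b_j^x=\frac{\sqrt x}{u(x)}\,\sigma_j^x .$$
By (10) it has $\langle b^x\rangle^2=x+O(\kappa)$ and $\mathcal F(b^x,\sigma^x)-\frac16x^2=\psi(x)+O(\kappa)$. In particular $\mathcal F(b^x,\sigma^x)\le\mathcal F_0+O(\kappa)$.

*The remaining moves.* The path continues in three steps.

1. Move each negative $b_j$ to $|b_j|$, keeping $b_j^2+\sigma_j$ fixed. Throughout, $\sigma_j$ and $\langle b\rangle$ are at least their starting values. So (20) is at most $O(\kappa)$.
2. Interpolate linearly in the variables $(b_j^2,\sigma_j)$ to the profile $(b^x,\sigma^x)$. In these variables $\mathcal F$ is convex and $\langle b\rangle$ is concave. So (20) is again at most $O(\kappa)$.
3. Follow the profiles $(b^{x'},\sigma^{x'})$ as $x'$ moves from $x$ to $x_r$. Now (20) is at most $\psi(x')-J(v)+O(\kappa)$. By the shape of $\psi$, this is at most $B+O(\kappa)$. By (12), its final value is at most $-c_*+O(\kappa)$.

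Each step has bounded length, so the path can be parametrized at bounded speed. For small $\kappa$, (19) holds at $v$ with room to spare.

*The cells.* The noise in (9) has variance $\beta\sqrt\alpha/M$ per coordinate. By the Gaussian lower tail bound, whp the part of $P_jv$ orthogonal to all $e_{j\rho}$, $\rho\in S$, has squared norm at least $\sqrt\alpha/(2K)$. This holds simultaneously for all $j$ and all the polynomially many sets $S$. We may therefore assume $\sigma_j\ge\sqrt\alpha/2$.

Group points by $S$ and by their coefficients along the $e_{j\rho}$, to a small fixed accuracy. Use one rotation for each group. Then subdivide according to the values of $\log\sigma_j$, again to a small fixed accuracy. This produces polynomially many cells.

In each cell, use the maps constructed for one reference point. The determinant is the same for all points of the cell. Their $b_j$ stay close to those of the reference point, and their $\sigma_j$ stay close in ratio. None of the estimates depends on the directions $\omega_j$. With a fine enough subdivision the bounds change by $O(\kappa)$, which proves (19). ∎

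### Proof of Theorem 3

We may assume $\varepsilon<|\psi_r|/2$. Then Lemma 5 covers a duration $e^{(B+\varepsilon)M}$ in the retrieval valley, and a duration $e^{(B-\varepsilon)M}$ in the other valley.

Choose $\varepsilon'<c_*$ so small that, within either valley, $J\le\psi_*+\varepsilon'$ forces $(X,|\hat v|^2)$ to be within $\varepsilon$ of the minimizer in that valley. The assertions about the largest overlap then follow from $\max_\rho\hat v_\rho^2\le X(\hat v)$ and from (12). It remains to find suitable starting times for Lemma 5.

For part 2, put $t_1=\min(t,\log N)$. By (14), some time in $[t_1/2,t_1]$ has $\mathcal D=O(N/t_1)$. Theorem 1 gives assumption (i) of Lemma 4 at that time, and Lemma 5 applies.

For part 3, (14) gives a time in $[t-\frac12e^{(B+\varepsilon)M},\,t]$ with $\mathcal D\le e^{-(B+\varepsilon/2)M}$. Lemma 6 gives assumption (ii) at that time, and Lemma 5 carries the conclusion to $t$.

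For part 1 with $t\le e^{(B+\varepsilon)M}$, argue as for part 2, using Lemma 3(b) to obtain assumption (ii). Later times are covered by part 3. ∎

## Discussion

We have shown that, for $0<T<1$ and small extensive load, familiarity outlasts the initial relaxation. A novel stimulus lowers its energy quickly, but it does so by acquiring small overlaps with many patterns, and it stalls above the energy of an old stimulus. Both energies are then nearly constant. This is consistent with the rapid decay of the slope signal reported by Cortes et al.

In the regime of Theorem 3, the gap closes when the network falsely recollects a stored pattern. Differentiating $B=\psi(x_b)$ gives
$$\frac{dB}{d\theta}=-\frac{(1-u_b)^2}{2u_b}<0 .$$
By (8), $u_b\to1$ and $\theta(1-u_b)\to\frac34$ as $\theta\to\infty$. Thus $B$ decreases from about $0.44$ at $\theta=5$ to $\frac38$. Raising the temperature lowers $\theta$, so in this regime more noise makes familiarity last longer. It also reduces the size of the signal, $Q_{\rm old}-Q_{\rm new}=(1-u_r)^2/u_r$.

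The static landscape agrees with replica theory. Equation (8) first has roots at $\theta\approx1.95$, and $\psi_r$ changes sign at $\theta\approx2.6$. These are the two near-critical transition lines of Amit et al. (1987).

Their calculation also suggests why the simulated signal vanished so quickly, although this explanation is heuristic. At zero temperature it gives $|m|^2\approx(\sqrt{2/\pi}+\sqrt\alpha)^2$ in the spin-glass state and $|m|^2\approx1+\alpha$ in a retrieval state. These values cross near $\alpha=0.05$, which is the load simulated by Cortes et al. At that load the two energies can agree without any pattern having been completed.

Our small-load results do not come with a numerical bound on $\alpha$. The condition $\theta\ge5$ comes from the invariant region in Lemma 3 and is not optimized. At a fixed temperature below one we expect an exponential lifetime as well, but there we have proved only the lower bound $\sqrt N/\log^8N$.

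### Appendix: Estimates on the stored patterns

*Proof of Lemma 1(a).* We use two published facts, for fixed $0<\alpha<1$.

- The extreme eigenvalues of $A$ converge to $(1\pm\sqrt\alpha)^2$ (Bai and Yin, 1993).
- For fixed nonreal $z$, the entries of $(A-z)^{-1}$ converge in probability, uniformly in $\rho,\rho'$, to $\delta_{\rho\rho'}$ times the Stieltjes transform of the Marchenko–Pastur law (Bloemendal et al., 2014).

The first fact gives the norm bound. Linear combinations of the functions $(\tau-z)^{-1}$ are dense in the continuous functions on a compact interval, so the second fact extends to continuous functions of $A$. Finally, the Marchenko–Pastur law, centered at $1$ and divided by $\sqrt\alpha$, converges to $\mathrm{sc}$ as $\alpha\to0$. A finite net makes the estimate uniform over compact families of functions.

*Proof of Lemma 1(b).* Let $|e|=1$ and $|z|\le r$, and put $W=(\xi\cdot e)\phi(\xi\cdot z)$. We have $|\phi(x)|\le\min(|x|,|x|^3)$, and even moments of Rademacher sums are bounded by Gaussian ones. For integers $q\ge2$, Hölder's inequality therefore gives
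$$
\mathbb E|W|^q\le\mathbb E\,|\xi\cdot e|^q|\xi\cdot z|^{q+4}\le(2q+3)!!\,r^{q+4}\le q!\,C^qr^{q+4}.
$$

Let $\ell=3\alpha\log(3/\alpha)$. By Bernstein's inequality, the empirical mean of $W$ is within $C(r^3\sqrt\ell+r\ell)$ of its expectation, except with probability $2e^{-N\ell}$.

Take an $\alpha$-net for $e$ and an $\alpha r$-net for $z$. There are at most $(3/\alpha)^{2M}$ pairs, so whp the bound holds for all of them. Since $\phi$ is $1$-Lipschitz and $\|A\|=O(1)$, discretization adds $O(\alpha r)$. For $r\ge\alpha^{1/4}$ the total error is $o(1)\,r^3$. Applying this to dyadic radii proves the first estimate.

The second estimate follows from $\phi(x)=x^3/3+O(|x|^5)$ and the identity $\mathbb E\,\xi(\xi\cdot z)^3=3|z|^2z-2z^3$. ∎
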